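# Sharp Limits on the Number of Blocks in Median-of-Means Estimation for Functionally Dependent Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2026) bounded the error of the median-of-means estimator for high-dimensional time series, using logarithmically many blocks and no density assumption. We determine how far the number of blocks can be raised. To separate dependence from bias, we assume that the mean is a median of each block average and that a margin condition holds there. For independent data, the blocks can then be arbitrarily short.

Under polynomial functional dependence with index $\nu>0$, we find the worst-case error up to constants, jointly in the sample size $n$, block length $m$, dimension and confidence level. The result holds at high confidence, whenever the error is below a small multiple of $m^{-1/2}$. At fixed dimension and fixed high confidence, with a growing number of blocks, the rate $n^{-1/2}$ holds uniformly if and only if $m\gtrsim n^{1/(1+2\nu)}$. Under geometric decay, the condition is $m\gtrsim\log n$.

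If the normalized block averages also have a bounded density near their centre, and the dependence measure at lag $l$ is $O(l^{-\beta})$, the condition becomes $m\gtrsim n^{5-4\beta}$ for $1<\beta<5/4$ and disappears for $\beta>5/4$. For every $1<\beta\le5/4$, we construct a process with this decay and standard normal marginals whose sample median is not $\sqrt n$-consistent.

**Keywords:** Block length, Functional dependence measure, Lower bound, Median-of-means, Sample median

**Mathematics Subject Classification (2020):** 62M10, 62G35, 62G30

## 1 Introduction

The median-of-means (MoM) estimator divides $n$ observations into $k$ blocks of length $m$ and returns the median of the block averages. For independent data with finite variance, it has sub-Gaussian deviations when $k$ is matched to the confidence level (Lugosi and Mendelson, 2019). A larger $k$ lets one estimator serve more confidence levels and withstand more outliers. Minsker (2019) showed that, under independence, the price of a large $k$ is essentially a bias, caused by the gap between the mean and the median of a block average. For symmetric data this bias vanishes.

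For mixing sequences, upper bounds were obtained by Lerasle and Oliveira (2011) and Lovas and Tukora (2026). There the indicator that a block average exceeds a threshold inherits the mixing coefficients of the data. The functional dependence measure of Wu (2005a) does not pass to indicators in this way. Xu et al. (2026) overcame this by replacing the indicator with a Lipschitz function, which also avoids a bounded-density assumption. Their theorems use logarithmically many blocks. For larger $k$, their proof under geometric decay gives the bound $\sqrt{k/n}$. Section A.4 of their supplement suggests, on numerical grounds, that dependence places an upper limit on the usable $k$.

This paper identifies that limit for mean estimation when the bias is absent and a margin condition holds. Theorems 3.1 and 3.2 give matching upper and lower bounds under the two dependence conditions of Xu et al. (2026). In both cases short blocks fail, so dispensing with a density bound has a cost when $k$ is large. Theorem 3.3 shows what such a bound restores. At fixed dimension and confidence, every block length then works if the dependence measure decays like $l^{-\beta}$ with $\beta>5/4$. Theorem 4.1 shows with one fixed process that $5/4$ is the exact threshold. We know of no earlier lower bounds of this kind.

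The case $m=1$ is the sample median. With two moments and a bounded marginal density, transferring the dependence measure directly to indicators costs a cube root and requires $\beta>3$. The coupling bound of Dedecker and Prieur (2005), combined with the empirical central limit theorem of Dedecker (2010), requires $\beta>2$. Slower decay is known to suffice when the conditional distribution given the past is smooth (Wu, 2005b; Phandoidaen and Richter, 2022). Our sufficient condition $\beta>5/4$ follows from an $L_3$ form of the Dedecker–Prieur bound and known projective criteria. The main contribution on this question is the counterexample.

Section 2 introduces the setting, and Section 3 states the non-asymptotic results. Section 4 presents the example, and Section 5 concludes. All proofs are in the supplementary material.

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$, $|x|_\infty=\max_j|x_j|$ and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The median of an even number of values is the midpoint of the two middle ones. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $\lesssim$ and $\asymp$ depend only on the number $K$ and the decay parameter in the assumptions below.

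## 2 Preliminaries

### 2.1 Functional Dependence Measure

Let $\mathbf X_i=G(\dots,\epsilon_{i-1},\epsilon_i)\in\mathbb R^d$ be square integrable with mean $\boldsymbol\mu$, where the $\epsilon_i$ are i.i.d. Let $\mathbf X_l'$ be obtained from $\mathbf X_l$ by replacing $\epsilon_0$ with an independent copy. Define

$$\delta_{l,j}=\|X_{l,j}-X'_{l,j}\|_2,\qquad \Delta_{r,j}=\sum_{l\ge r}\delta_{l,j}.$$

### 2.2 The Estimator and Its Worst-Case Error

Let $n=km$, and let block $s$ consist of the times in $((s-1)m,sm]$. The normalized block averages and the MoM estimator satisfy

$$Y_{s,j}=\frac1{\sqrt m}\sum_{i\in\text{block }s}(X_{i,j}-\mu_j),\qquad \hat\mu_j-\mu_j=\frac1{\sqrt m}\operatorname{med}_{s\in[k]}Y_{s,j}.$$

For $0<\tau\le1/2$, the worst-case error over a class of processes is

$$\mathcal E=\inf\big\{x\ge0:\ \sup\mathbb P(|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty>x)\le\tau\big\}.$$

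Throughout, we put

$$D=d/\tau,\qquad t=\log D,$$

and assume $D\ge D_0$, where $D_0$ is a sufficiently large absolute constant.

## 3 Median-of-Means Estimation with Many Blocks

Fix $K\ge1000$. This numerical restriction only ensures that the classes below contain our examples. Each assumption is imposed on every coordinate $j\in[d]$.

### 3.1 Estimation without a Density Bound

**Assumption 1** (Centring and margin). *For $0\le x\le1$,*

$$\min\{\mathbb P(Y_{1,j}\le x),\ \mathbb P(Y_{1,j}\ge-x)\}\ge\tfrac12+x/K.$$

**Assumption 2** (Temporal dependence). *One of the following holds at all lags.*

*(a) $\Delta_{r,j}\le K(r+1)^{-\nu}$, where $\nu>0$.*

*(b) $\Delta_{r,j}\le K\rho^r$, where $0<\rho<1$.*

*(c) $\delta_{l,j}\le K(l+1)^{-\beta}$, where $\beta>1$.*

Assumption 1 holds, for instance, if $Y_{1,j}$ is symmetric with density at least $1/K$ on $[-1,1]$. For independent data, it and Hoeffding's inequality give error $O(\sqrt{t/n})$ for every $k\ge Ct$. Any further error is therefore due to dependence.

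Conditions 2(a) and 2(b) are the dependence adjusted norm and geometric moment contraction conditions of Xu et al. (2026), who require $\nu>1$. Condition 2(c) is the decay in their Examples 1 and 4. It implies 2(a) with $\nu=\beta-1$, after a change of $K$.

**Theorem 3.1** (Polynomial decay). *Consider all processes satisfying Assumptions 1 and 2(a). Put $\eta=m\,n^{-1-2\nu}$ and*

$$\Lambda=\sqrt{\frac tk}+\big(\eta\,t^{1+2\nu}\big)^{1/(4+4\nu)}+(\eta D)^{1/(4+2\nu)}.\tag{3.1}$$

*There is $c>0$ such that $\mathcal E\asymp\Lambda/\sqrt m$ whenever $\Lambda\le c$.*

In this range, the sub-Gaussian rate $\sqrt{t/n}$ is attained if and only if

$$m\ \gtrsim\ \max\left\{\Big(\frac nt\Big)^{1/(1+2\nu)},\ \Big(\frac{D\,n^{1-\nu}}{t^{2+\nu}}\Big)^{1/(1+\nu)}\right\}.$$

The last two terms in (3.1) have a common source. A small persistent shift adds little to the dependence measure, yet it can carry a fixed proportion of the affected block averages across the median. The second term comes from many such episodes, and the third from one rare episode.

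**Theorem 3.2** (Geometric decay). *Consider all processes satisfying Assumptions 1 and 2(b). Suppose $D\le n^a$ for a fixed $a>0$, on which the constants may depend. Put*

$$\Lambda=\sqrt{\frac tk\Big(1+\frac{\log n}m\Big)}.$$

*There is $c>0$ such that $\mathcal E\asymp\Lambda/\sqrt m$ whenever $\Lambda\le c$.*

### 3.2 Estimation with a Density Bound

The next assumption holds, for a suitable $K$, when $Y_{1,j}$ has a bounded density near zero.

**Assumption 3.** *$\mathbb P(|Y_{1,j}|\le x)\le Kx$ for all $x>0$.*

**Theorem 3.3.** *Consider all processes satisfying Assumptions 1, 2(c) and 3. There is $c>0$ for which the following hold.*

*(a) Let $1<\beta<5/4$, $\eta=m\,n^{1-2\beta}$ and $\Lambda=\sqrt{t/k}+(\eta D)^{1/3}$. If $\Lambda\le c$, then $\mathcal E\asymp\Lambda/\sqrt m$.*

*(b) Let $\beta>5/4$ and $\Lambda=\{\sqrt t+(m^{2-2\beta}D)^{1/3}\}/\sqrt k$. If $\Lambda\le c$, then $\sqrt{t/n}\lesssim\mathcal E\lesssim\Lambda/\sqrt m$.*

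The cube root arises because moving the median by $b$ requires moving only a fraction of order $b$ of the block averages. Each moves by about $b$, so the squared $L_2$ cost is of order $b^3$.

For fixed $d$ and $\tau$, all the conditions $\Lambda\le c$ hold once $k$ is large. Comparing terms gives the following.

**Corollary 3.4.** *Fix $d$ and $\tau$ with $D\ge D_0$, and let $k\to\infty$. Then $\mathcal E=O(n^{-1/2})$ if and only if the corresponding condition holds:*

| Assumptions | Condition on the block length |
|---|---|
| 1 and 2(a) | $m\gtrsim n^{1/(1+2\nu)}$ |
| 1 and 2(b) | $m\gtrsim\log n$ |
| 1, 2(c) and 3, with $1<\beta<5/4$ | $m\gtrsim n^{5-4\beta}$ |
| 1, 2(c) and 3, with $\beta>5/4$ | none |

**Remark 3.1.** The upper bounds do not use the fact that $\boldsymbol\mu$ is the mean. For skewed data, they apply to the error about any centre at which the assumptions hold, such as the population median of a block average.

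## 4 An Example with Normal Marginals

The processes attaining the bounds of Section 3 depend on $n$ and $m$. For the sample median, one fixed process suffices.

Let $Z_i\sim N(0,1)$, let $U_i$ be uniform on $[0,1]$, and let $\xi_i$ be uniform on $\{-1,1\}$, all independent. With $\gamma=3/(2\beta-1)$, define

$$p_i=\min(1,|Z_i|^\gamma),\qquad u(i)=\max\{u\le i:U_u\le p_i\},\qquad X_i=|Z_i|\,\xi_{u(i)}.\tag{4.1}$$

An observation close to zero borrows its sign from the distant past. This has little effect on the sample mean, but the median counts every sign equally.

**Theorem 4.1.** *Let $M_n$ be the sample median of $X_1,\dots,X_n$.*

*(a) Let a scalar process have $\delta_l=O(l^{-\beta})$ with $\beta>5/4$. Suppose that near its median $\theta$ it has a density that is continuous and positive at $\theta$. Then $\sqrt n(M_n-\theta)$ converges to a centred normal law, possibly degenerate.*

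*(b) For $1<\beta\le5/4$, the process (4.1) has $N(0,1)$ marginals and $\delta_l=O(l^{-\beta})$, but $\sqrt nM_n$ is not tight. If $\beta<5/4$, then $M_n=O_{\mathbb P}(n^{-(2\beta-1)/3})$, and for all large $n$,*

$$\mathbb P\big(|M_n|>c\,n^{-(2\beta-1)/3}\big)\ge c.$$

## 5 Conclusions

Functional dependence limits the number of blocks even when the block medians are unbiased. Without a density bound, the limit is present under every polynomial rate of decay and under geometric decay. With a density bound, at fixed dimension and confidence, it disappears exactly when $\beta>5/4$.

The lower bounds concern the MoM estimator at a given block length, and are not minimax bounds over all estimators. Two questions remain open here: the exact dependence on $D$ in Theorem 3.3(b), and whether the upper bounds of Theorem 3.3 hold under the cumulative condition 2(a).

# Supplementary material

## A Technical Lemmas

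We work with one coordinate and omit $j$. Write $\operatorname{med}Y$ for the median of $Y_1,\dots,Y_k$.

### A.1 Tools for the upper bounds

For $0<\lambda\le1$, we use the smoother of Xu et al. (2026) and put

$$\psi_\lambda(y)=\min\{1,(2-y/\lambda)_+\},\qquad W_s=\psi_\lambda(Y_s),\qquad S=\sum_{s=1}^k(W_s-\mathbb EW_s).$$

Assumption 1 gives $\mathbb EW_s\ge1/2+\lambda/K$. If $|S|<\lambda k/K$, more than half of the $Y_s$ are therefore below $2\lambda$. The assumptions are invariant under a change of sign. By a union bound over signs and coordinates, $\mathcal E\le2\lambda/\sqrt m$ follows once every scalar process in the class satisfies

$$\mathbb P(|S|\ge\lambda k/K)\le1/(2D).\tag{A.1}$$

For a power of two $\ell$, divide $[k]$ into *cells* $(a\ell,(a+1)\ell]\cap[k]$. For $s$ in cell $a$, set

$$W_s^{(\ell)}=\mathbb E\big(W_s\mid\epsilon_u,\ u>(a-1)\ell m\big).$$

This variable depends only on the innovations in its own cell and the preceding one. Cells of equal parity thus use disjoint innovations.

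**Lemma A.1.** *For $I\subseteq[k]$ and $x>0$,*

$$\Big\|\sum_{s\in I}(W_s-W_s^{(\ell)})\Big\|_2^2\le\frac{|I|\,\Delta_{\ell m}^2}{\lambda^2},\qquad \mathbb P\Big(\Big|\sum_{s=1}^k(W_s^{(\ell)}-\mathbb EW_s)\Big|>x\Big)\le4e^{-x^2/(2k\ell)}.$$

*Proof.* The projections $Q_u=\mathbb E(\cdot\mid\epsilon_v,v\ge u)-\mathbb E(\cdot\mid\epsilon_v,v>u)$ are mutually orthogonal. Jensen's inequality and the Lipschitz property give

$$\|Q_uW_s\|_2\le\frac1{\lambda\sqrt m}\sum_{i\in\text{block }s}\delta_{i-u}.$$

For $s$ in cell $a$, we have $W_s-W_s^{(\ell)}=\sum_{u\le(a-1)\ell m}Q_uW_s$, which involves only lags above $\ell m$. Let $i$ range over the $|I|m$ times in the blocks of $I$. The squared norm is at most

$$\frac1{\lambda^2m}\sum_u\Big(\sum_{i:\,i-u>\ell m}\delta_{i-u}\Big)^2\le\frac{\Delta_{\ell m}}{\lambda^2m}\,|I|m\,\Delta_{\ell m}.$$

For the second claim, apply Hoeffding's inequality separately to the odd and even cells. The squared cell sizes sum to at most $k\ell$. $\square$

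The next lemma uses successive finite-range approximations, as in Liu et al. (2013).

**Lemma A.2.** *Under Assumption 2(a), put $h=K^2m^{-2\nu}\lambda^{-2}$. Suppose $y>0$ satisfies*

$$y^2\ge kt\max\{1,h^{1/(1+2\nu)}\},\qquad y^{2+2\nu}\ge khD.\tag{A.2}$$

*Then $\mathbb P(|S|>C_1y)\le1/(2D)$, where $C_1$ depends only on $\nu$.*

*Proof.* Since $|S|\le k$, we may assume $y\le k$. Let $\ell_0$ and $\ell_1$ be the largest powers of two not exceeding $y^2/(kt)$ and $y$, respectively. Then $1\le\ell_0\le\ell_1$. Decompose

$$W_s=W_s^{(\ell_0)}+\sum_{\ell_0<\ell\le\ell_1}\big(W_s^{(\ell)}-W_s^{(\ell/2)}\big)+\big(W_s-W_s^{(\ell_1)}\big),$$

where $\ell$ runs over powers of two.

Let $A$ be a large constant. By Lemma A.1, the centred sum of the first terms exceeds $Ay$ in absolute value with probability at most $4e^{-A^2t/2}$. For the last terms, Chebyshev's inequality bounds this probability by $kh\ell_1^{-2\nu}/(Ay)^2\le C/(A^2D)$.

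Fix an intermediate $\ell$, and put $r=y/\ell\ge1$ and $z=\ell/\ell_0\ge2$. The cell sums of $W_s^{(\ell)}-W_s^{(\ell/2)}$ are centred, bounded by $\ell$, and independent within each parity class. By Lemma A.1 and (A.2), their variances sum to at most

$$v=Ckh\ell^{-2\nu}\le C'y^2\min\{z^{-2\nu}/t,\ r^{2\nu}/D\}.$$

Set $x_\ell=Ay(r^{-1/2}+z^{-\nu/2})$. By Bennett's inequality, each parity sum exceeds $x_\ell$ in absolute value with probability at most $2e^{-E_\ell}$, where

$$E_\ell=\frac{x_\ell}{2\ell}\log\Big(1+\frac{x_\ell\ell}v\Big).$$

For large $A$,

$$x_\ell/\ell\ge A\sqrt r,\qquad x_\ell\ell/v\ge Dr^{-3/2-2\nu},\qquad x_\ell^2/v\ge Atz^\nu.$$

If $r^{3/2+2\nu}\le\sqrt D$, the first two bounds give $E_\ell\ge At\sqrt r/4$. Otherwise $r^{1/4}\ge ct$, and we use $E_\ell\ge\frac14\min(x_\ell/\ell,x_\ell^2/v)$. In both cases,

$$E_\ell\ge cAt\min(r^{1/4},z^\nu).$$

Both $r$ and $z$ run through geometric sequences bounded below by one. Hence $\sum_\ell x_\ell\le CAy$, and $\sum_\ell4e^{-E_\ell}\le1/(4D)$ for large $A$. Adding the three contributions proves the lemma. $\square$

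Let $\mathcal G_s=\sigma(\epsilon_u:u\le sm)$. We use two published results.

**Lemma A.3.** *Let $(Z_s)$ be a centred stationary causal function of the block innovations, with $Z_1\in L_q$ for some $q\ge2$. Put $\Sigma_j=Z_1+\dots+Z_j$.*

*(a) (Peligrad et al., 2007.)*

$$\|\Sigma_k\|_q\le C_q\sqrt k\Big\{\|Z_1\|_q+\sum_{j\le k}j^{-3/2}\|\mathbb E(\Sigma_j\mid\mathcal G_0)\|_q\Big\}.$$

*(b) (Maxwell and Woodroofe, 2000.) If $\sum_{j\ge1}j^{-3/2}\|\mathbb E(\Sigma_j\mid\mathcal G_0)\|_2<\infty$, then $\Sigma_k/\sqrt k$ converges to a centred normal law, possibly degenerate.*

By the triangle inequality, the sum in (a) is at most $C\sum_{s\le k}s^{-1/2}\|\mathbb E(Z_s\mid\mathcal G_0)\|_q$.

The next lemma adapts the coupling argument of Dedecker and Prieur (2005).

**Lemma A.4.** *Suppose Assumption 2(c) holds. Let $\psi:\mathbb R\to[0,1]$ be nonincreasing, with $\mathbb E\psi(Y_1-b)-\mathbb E\psi(Y_1+b)\le K'b$ for all $b>0$. Then, for $s\ge2$,*

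$$\big\|\mathbb E\{\psi(Y_s)\mid\mathcal G_0\}-\mathbb E\psi(Y_s)\big\|_3\le C(K'+1)\,b_s,\qquad b_s:=\big(m^{2-2\beta}s^{1-2\beta}\big)^{1/3}.$$

*Proof.* A star denotes replacement of all $\epsilon_u$, $u\le0$, by independent copies. Orthogonality of the $Q_u$ gives $\|X_i-X_i^*\|_2^2\le2\sum_{l\ge i}\delta_l^2\le Ci^{1-2\beta}$. Hence $\|Y_s-Y_s^*\|_2^2\le Cb_s^3$ for $s\ge2$.

Put $V=\mathbb E\{(Y_s-Y_s^*)^2\mid\mathcal G_0\}$. On $\{|Y_s-Y_s^*|\le b\}$, the value $\psi(Y_s)$ lies between $\psi(Y_s^*+b)$ and $\psi(Y_s^*-b)$. Since $Y_s^*$ is independent of $\mathcal G_0$ and has the law of $Y_1$,

$$\big|\mathbb E\{\psi(Y_s)\mid\mathcal G_0\}-\mathbb E\psi(Y_s)\big|\le K'b+V/b^2$$

almost surely, for all rational $b>0$. The infimum of the right side is at most $(K'+1)V^{1/3}$. Taking $L_3$ norms finishes the proof. $\square$

### A.2 Tools for the lower bounds

To prove $\mathcal E\ge\lambda/\sqrt m$, it suffices to find a scalar process in the class with

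$$\mathbb P(|\operatorname{med}Y|>\lambda)\ge2/D.\tag{A.3}$$

Indeed, with $d$ independent copies the failure probability is then at least $1-e^{-2\tau}>\tau$.

An i.i.d. $N(0,1)$ sequence belongs to all our classes. For it, the average $\bar Y$ is independent of $\operatorname{med}Y-\bar Y$. Thus $\mathbb P(|\operatorname{med}Y|>\sqrt{t/k})\ge\mathbb P(N(0,1)>\sqrt t)\ge2/D$. In every case, therefore,

$$\mathcal E\ge\sqrt{t/n}.\tag{A.4}$$

The other examples share one form. Define $p$ by $(1-p)^m=1/4$, so that $3/4\le mp\le\log4$. Let $\epsilon_i=(B_i,v_i,\zeta_i)$ have independent components, where $B_i\sim\mathrm{Bernoulli}(p)$, $v_i$ has density $f$, and $\zeta_i$ is auxiliary.

Call $i$ a *spike* if $B_i=1$, and call a block *empty* if it has no spike. A block is empty with probability $1/4$, and has exactly one spike with probability at least $3/16$.

Fix $G_0\subseteq[-2,2]$. Let $R_i\ge0$ be a stationary causal function of the variables $(B_u,\mathbf 1\{v_u\in G_0\},\zeta_u)$, with block averages $\bar R_s\le1/2$. Set

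$$X_i=\sqrt m\,B_iv_i+\frac{R_i}{\sqrt m},\qquad T_s^\circ=\sum_{i\in\text{block }s}B_iv_i,\qquad T_s=T_s^\circ+\bar R_s.\tag{A.5}$$

**Lemma A.5.** *For each $\theta\in\{0,1\}$ there is a density $f\le1$, supported in $[-100,100]$ and equal to $1/80$ on $[-2,2]$, such that $\mathbb ET_1=\theta$ and $\mathbb P(T_1\le\theta)=1/2$.*

*Proof.* The law of $R$ is the same for all densities equal to $1/80$ on $[-2,2]$. Put $e_0=(\theta-\mathbb E\bar R_1)/(mp)$, so that $|e_0|\le4/3$. Let $h_\pm=20(e_0\mp3.15)$ and

$$f_\pm=\tfrac1{20}\mathrm{Unif}[-2,2]+\tfrac9{10}\mathrm{Unif}(\pm[3,4])+\tfrac1{20}\mathrm{Unif}[h_\pm-\tfrac12,h_\pm+\tfrac12].$$

Both densities have mean $e_0$, and $36<|h_\pm|<90$. Every mixture of them therefore meets all the requirements except possibly the last.

Under $f_\pm$, with probability at least $3/4-mp/10>0.6$, the block is nonempty and all its spike values lie in $\pm[3,4]$. Hence $\mathbb P(T_1\le\theta)$ is below $1/2$ under $f_+$ and above $1/2$ under $f_-$. This probability is a polynomial in the mixing weight, because the weight affects it only through the $m$ values $v_i$ in the block. Some weight therefore gives $1/2$. $\square$

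With this $f$, we have $Y_s=T_s-\theta$. Assumption 1 then holds if the law of $T_1$ dominates $10^{-3}$ times Lebesgue measure on $[\theta-1,\theta+1]$. The term $\sqrt mB_iv_i$ contributes at most $170$ to $\delta_0$, and nothing at other lags.

We now specify $R$ for Theorems 3.1 and 3.2. Take $\theta=0$, $G_0=\emptyset$, an integer $\ell\ge1$, and $0<\lambda\le1/8$. Let $\zeta_i=(H_i,\xi_i)$, where $H_i\sim\mathrm{Bernoulli}(1/\ell)$ and $\xi_i\sim\mathrm{Bernoulli}(\pi)$ are independent. A *renewal* is a time with $B_iH_i=1$, and $u(i)$ is the last renewal up to time $i$. Put

$$R_i=2\lambda\,\xi_{u(i)}\,w(i-u(i)).\tag{A.6}$$

We use either $w\equiv1$ or the *truncated weight*. With $L=2\ell m$, the latter is $w(a)=1$ for $a<L$, $w(L)=m$, and $w(a)=0$ for $a>L$.

**Lemma A.6.** *For either weight, the process (A.5)–(A.6) satisfies Assumption 1. There is an absolute $c_*>0$ such that (A.3) holds in each of the following cases:*

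*(i) $\pi=1/2$, $t\ell\le k/200$ and $\lambda\le c_*\sqrt{t\ell/k}$;*

*(ii) $\pi=2^{20}\ell/(kD)$, $\sqrt{kt}/2\le\ell\le k/2$ and $\lambda\le c_*\ell/k$.*

*Proof.* All constants in this proof are absolute. The average of $w(i-u(i))$ over any block is at most $2$, so $\bar R_s\le4\lambda\le1/2$. The process $R$ is independent of the spike values. Blocks with exactly one spike thus give $T_1$ a density component of at least $3/1280$ on $[-1,1]$. This proves Assumption 1.

**Counting the blocks above $\lambda$.** An empty block contains no renewal, and the average of the weight over it is either zero or at least one. Call it *active* in the second case. Let $M_u$ count the active empty blocks in the sample whose last renewal is $u$. Put

$$M=\sum_uM_u,\qquad N^\circ=\#\{s:T_s^\circ>\lambda\},\qquad N=\#\{s:T_s>\lambda\}.$$

Then $N\ge N^\circ+\sum_u\xi_uM_u$. Also,

$$\tfrac12=\mathbb P(T_1>0)=\mathbb P(\text{block 1 is nonempty},\,T_1>0)+\pi\,\mathbb EM/k.$$

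On nonempty blocks, $T_1^\circ$ has density at most one, and $T_1\le T_1^\circ+4\lambda$. So $\mathbb EN^\circ\ge k/2-\pi\mathbb EM-5\lambda k$. It follows that

$$N-\frac k2\ge(N^\circ-\mathbb EN^\circ)+\sum_u\xi_uM_u-\pi\,\mathbb EM-5\lambda k.\tag{A.7}$$

If the right side is positive, then $\operatorname{med}Y>\lambda$.

**Many of the $M_u$ are large.** Take $\lfloor k/(2\ell)\rfloor$ disjoint segments of $2\ell$ consecutive blocks. Call a segment *good* if:

- its first half contains a renewal;
- its second half contains no renewal;
- its second half contains at least $\ell/8$ empty blocks.

The first two events are independent, with probabilities at least $1-e^{-3/4}>1/2$ and $(1-p/\ell)^{\ell m}\ge1/4$. Given both, each block of the second half is empty with probability at least $1/4$.

A $[0,1]$-valued variable with mean at least $a$ is at least $a/2$ with probability at least $a/2$. Hence a segment is good with probability at least $1/64$. By the same fact, with probability at least $1/128$ there are $J\ge k/(512\ell)$ good segments. They supply $J$ distinct renewals with $M_u\ge\ell/8$, which we call *large*.

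We have $\operatorname{var}N^\circ\le k/4$. We also have $\operatorname{var}M\le2k\ell$, because $M$ is a sum of $2\ell$-dependent indicators. By Chebyshev's inequality, there is an event $\Omega$, independent of $(\xi_u)$, with $\mathbb P(\Omega)\ge1/256$, on which

$$J\ge\frac k{512\ell},\qquad |N^\circ-\mathbb EN^\circ|\le C\sqrt k,\qquad |M-\mathbb EM|\le C\sqrt{k\ell}.$$

Condition on all variables except $(\xi_u)$, at an outcome in $\Omega$.

**Case (i).** We use the grouping argument of Montgomery-Smith (1990). Put $r=\lfloor t/5\rfloor\le J$. Split the renewals into $r$ groups, each containing at least $J/(2r)$ large ones.

By the Paley–Zygmund inequality and symmetry, a Rademacher sum is at least half its standard deviation with probability at least $3/32$. Apply this to $\sum(2\xi_u-1)M_u$ in each group. With conditional probability at least $(3/32)^r\ge D^{-1/2}$,

$$\sum_u(\xi_u-\tfrac12)M_u\ge c\,\ell\sqrt{Jr}\ge c'\sqrt{k\ell t}.$$

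The right side of (A.7) is then at least $c'\sqrt{k\ell t}-C\sqrt{k\ell}-5\lambda k$. This is positive for large $D_0$ and small $c_*$. Finally, $D^{-1/2}/256\ge2/D$.

**Case (ii).** Some large renewal has $\xi_u=1$ with conditional probability at least $1-e^{-\pi J}\ge2^{10}/D$. The right side of (A.7) is then at least

$$\ell\Big(\frac18-\frac{2C}{\sqrt t}-\frac{2^{20}}D-5c_*\Big)>0.$$

The unconditional probability is at least $4/D$. $\square$

## B Proofs of Theorems

*Proof of Theorem 3.1.* Write $\Lambda_1,\Lambda_2,\Lambda_3$ for the three terms in (3.1), and note that $\eta=m^{-2\nu}k^{-1-2\nu}$.

**Upper bound.** Take $y=\lambda k/(2C_1K)$ in Lemma A.2. Its conditions hold when

$$\lambda^2\ge Ct/k,\qquad\lambda^{4+4\nu}\ge C\eta t^{1+2\nu},\qquad\lambda^{4+2\nu}\ge C\eta D.$$

Thus (A.1) holds with $\lambda=C'\Lambda$, which is at most one if $\Lambda\le c$.

**Dependence of the examples.** Use (A.6) with $w\equiv1$. Let $q=p/\ell\asymp1/(m\ell)$ be the renewal probability. Replacing $\epsilon_0$ changes $R_l$ only if time zero is a renewal in one of the two copies and there is no renewal in $[l]$. Given all renewal indicators, the two states differ with probability at most $2\pi$. Hence

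$$\|R_l-R_l'\|_2^2\le16\lambda^2\pi q(1-q)^l.$$

The contribution of $R_i/\sqrt m$ to $\Delta_r$ is therefore at most

$$C\lambda\sqrt{\pi\ell}\,e^{-qr/2}\le C'\lambda\sqrt{\pi\ell}\,(m\ell)^\nu(r+1)^{-\nu}.$$

Assumption 2(a) holds provided that, for a small $c>0$,

$$\lambda^2\pi(\ell/k)^{1+2\nu}\le c\,\eta.\tag{B.1}$$

**Lower bound.** By (A.4), we need to treat $\Lambda_2$ and $\Lambda_3$ only when they are at least $\Lambda_1$.

If $\Lambda_2\ge\Lambda_1$, take $\ell=\lfloor k\Lambda_2^2/t\rfloor\ge1$, $\pi=1/2$ and $\lambda=c_2\Lambda_2$. The left side of (B.1) is at most $c_2^2\eta$. For small $c_2$ and $\Lambda$, Lemma A.6(i) applies and gives $\mathcal E\ge c_2\Lambda_2/\sqrt m$.

If $\Lambda_3\ge\Lambda_1$, take $\ell=\lfloor k\Lambda_3\rfloor\ge\sqrt{kt}/2$, $\pi=2^{20}\ell/(kD)$ and $\lambda=c_3\Lambda_3$. The left side of (B.1) is at most $2^{20}c_3^2\eta$. For small $c_3$ and $\Lambda$, Lemma A.6(ii) gives $\mathcal E\ge c_3\Lambda_3/\sqrt m$. $\square$

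*Proof of Theorem 3.2.*

**Upper bound.** Choose a power of two $\ell\asymp1+(\log n)/m$ with $\rho^{\ell m}\le n^{-1-a}$. Lemma A.1 and Chebyshev's inequality give

$$\mathbb P(|S|\ge\lambda k/K)\le4e^{-c\lambda^2k/\ell}+\frac{Cn^{-2-2a}}{k\lambda^4}.$$

Since $\Lambda\ge k^{-1/2}$ and $D\le n^a$, this proves (A.1) for $\lambda=C'\Lambda$.

**Lower bound.** Put $c_\rho=\min\{1,1/(8\log(1/\rho))\}$ and $\ell=\lfloor c_\rho(\log n)/m\rfloor$. If $\ell=0$, or if $n$ is bounded by a constant, then (A.4) suffices.

Otherwise $t\ell/k\asymp\Lambda^2$. Use Lemma A.6(i) with the truncated weight and $\lambda=c_*\sqrt{t\ell/k}$. The variable $R_i/\sqrt m$ lies in $[0,2\lambda\sqrt m]$ and depends only on $\epsilon_{i-L},\dots,\epsilon_i$. Its contribution to $\Delta_r$ vanishes for $r>L$. For $r\le L$ and large $n$, it is at most

$$2(L+1)\lambda\sqrt m\le\frac{C(\log n)^{5/2}}{\sqrt n}\le n^{-1/4}\le\rho^L\le\rho^r.$$

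So Assumption 2(b) holds, and $\mathcal E\gtrsim\Lambda/\sqrt m$. $\square$

*Proof of Theorem 3.3.*

**Upper bounds.** Assumption 3 gives

$$\mathbb E\psi_\lambda(Y_1-b)-\mathbb E\psi_\lambda(Y_1+b)\le\min(1,2b/\lambda)\,K(2\lambda+b)\le5Kb.$$

Thus Lemma A.4 applies uniformly in $\lambda$. Write $S=S'+S''$, where

$$S'=\sum_{s=1}^k\{W_s-\mathbb E(W_s\mid\mathcal G_{s-2})\}.$$

The odd terms and the even terms of $S'$ each form a bounded martingale difference sequence. Azuma's inequality gives $\mathbb P(|S'|>C\sqrt{kt})\le1/(4D)$.

Apply Lemma A.3(a) with $q=3$ to $Z_s=\mathbb E(W_{s+2}\mid\mathcal G_s)-\mathbb EW_1$. By stationarity and Lemma A.4,

$$\|S''\|_3\le C\sqrt k\sum_{s\le k}\frac{b_s}{\sqrt s}\le\begin{cases}Ck\,\eta^{1/3},&\beta<5/4,\\ C\sqrt k\,m^{(2-2\beta)/3},&\beta>5/4.\end{cases}$$

Markov's inequality gives $\mathbb P(|S''|>(4D)^{1/3}\|S''\|_3)\le1/(4D)$. Hence (A.1) holds with $\lambda=C\Lambda$ in both cases.

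**Construction for the lower bound.** By (A.4), only the term $(\eta D)^{1/3}$ in part (a) remains. In (A.5), take

$$\theta=1,\qquad b=c_4(\eta D)^{1/3}\le\tfrac14,\qquad G_0=[1-b/4,1],\qquad\pi=16/D,$$

and let $\zeta_i\sim\mathrm{Bernoulli}(\pi/n)$. Define $R_i=b\,\Theta_i\Gamma_i$, where

$$\Theta_i=\max_{i-2n<u\le i}\zeta_u,\qquad \Gamma_i=\max_{i-m<u\le i}B_u\mathbf 1\{v_u\in G_0\}.$$

The processes $\Theta$ and $\Gamma$ are independent, and $\mathbb P(B_u=1,v_u\in G_0)=pb/320\le b/m$. The probabilities that $\Theta$ and $\Gamma$ are nonzero somewhere in a given block are at most $3\pi$ and $2b$, respectively.

**Verification of the assumptions.** Consider blocks on which $\Theta$ vanishes and which contain exactly one spike. They give $T_1$ a density component of at least $3/2560$ on $[0,2]$. This proves Assumption 1.

For a nonempty block, condition on everything except its first spike value $v$. Then $T_1-v$ takes at most two values, so $T_1$ has conditional density at most $2$. For an empty block, $T_1\le1/4$. Hence $Y_1$ has density at most $2$ on $[-1/2,1/2]$, which proves Assumption 3.

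Finally, $|\Theta\Gamma-\Theta'\Gamma'|\le|\Theta-\Theta'|\Gamma+\Theta'|\Gamma-\Gamma'|$ gives

$$\frac{\|R_l-R_l'\|_2^2}m\le\frac{2b^3\pi}{mn}\mathbf 1\{l<2n\}+\frac{4b^3\pi}{m^2}\mathbf 1\{l<m\}.$$

Here $b^3\pi=16c_4^3\eta$, $\eta/(mn)=n^{-2\beta}$ and $\eta/m^2\le m^{-2\beta}$. Assumption 2(c) follows for small $c_4$.

**Deviation of the median.** Let $F$ be the event that $\zeta_u=1$ for some $-n<u\le0$. Then $\mathbb P(F)\ge\pi/2$, and on $F$ we have $\Theta_i=1$ throughout the sample.

Let $E_s$ be the event that block $s$ has exactly one spike, that it lies among the first $\lceil m/2\rceil$ positions, and that its value is in $G_0$. Then $\mathbb P(E_s)\ge(3/32)(b/320)\ge b/4000$. On $F\cap E_s$, we have $\bar R_s\ge b/2$ and hence $T_s\ge1+b/4$.

Put $\lambda=b/8000$. Since $\mathbb P(T_s>1)=1/2$ and $\mathbb P(\bar R_s\ne0)\le6\pi b$,

$$\mathbb P(T_s^\circ>1+\lambda)\ge\tfrac12-6\pi b-\lambda.$$

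For large $D_0$, the disjoint union $E_s\cup\{T_s^\circ>1+\lambda\}$ therefore has probability at least $1/2$. These unions are independent across $s$ and independent of $F$. With probability at least $1/4$, more than half of them occur. On $F$, this forces $\operatorname{med}Y>\lambda$. Thus $\mathbb P(\operatorname{med}Y>\lambda)\ge\pi/8=2/D$, which is (A.3). $\square$

*Proof of Theorem 4.1.*

**Part (a).** Take $m=1$. Let $F$, $f$ and $F_n$ be the marginal distribution function, its density near $\theta$, and the empirical distribution function.

The density is bounded near $\theta$. So Lemma A.4 applies to the indicators $\mathbf 1\{X_s\le x\}$, uniformly for $x$ in a neighbourhood of $\theta$. Since $\beta>5/4$, we have $\sum_ss^{-1/2}b_s<\infty$. Lemma A.3(b) gives $\sqrt n\{F_n(\theta)-1/2\}\Rightarrow N(0,\sigma^2)$ for some $\sigma\ge0$.

Fix $z$, and put $x_n=\theta+z/\sqrt n$ and $e_n=|F(x_n)-F(\theta)|^{1/2}\to0$. By Lemma A.3(a) and dominated convergence,

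$$\sqrt n\,\big\|(F_n-F)(x_n)-(F_n-F)(\theta)\big\|_2\le Ce_n+C\sum_{s\ge2}\frac{\min(e_n,b_s)}{\sqrt s}\longrightarrow0.$$

Hence $\sqrt n\{F_n(x_n)-1/2\}\Rightarrow N(zf(\theta),\sigma^2)$. The inclusions

$$\{F_n(x_n)>\tfrac12\}\subseteq\{M_n\le x_n\}\subseteq\{F_n(x_n)\ge\tfrac12\}$$

now give $\sqrt n(M_n-\theta)\Rightarrow N(0,\sigma^2/f(\theta)^2)$.

**Part (b): marginals and dependence.** The signs are independent of $(Z,U)$, so $X_i\sim N(0,1)$. For $l\ge1$, replacing $\epsilon_0=(Z_0,U_0,\xi_0)$ changes $X_l$ only if $U_1,\dots,U_l>p_l$ and $\min(U_0,U_0')\le p_l$. Therefore

$$\delta_l^2\le8\,\mathbb E\{Z_l^2p_l(1-p_l)^l\}\le C\int_0^1z^{2+\gamma}e^{-lz^\gamma}dz\le Cl^{-1-3/\gamma}=Cl^{-2\beta}.$$

For $\beta<5/4$, the $O_{\mathbb P}$ bound follows from Theorem 3.3(a) with $m=d=1$ and $K$ sufficiently large.

**Reduction to shared signs.** Let $N_u=\#\{i\in[n]:u(i)=u\}$. Then

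$$\Sigma:=\sum_{i\le n}\operatorname{sign}(X_i)=\sum_u\xi_uN_u.$$

If $|\Sigma|>2\,\#\{i\le n:|Z_i|\le x\}$, then $|M_n|>x$. Given $(Z,U)$, the Paley–Zygmund inequality shows that $|\Sigma|\ge\frac12(\sum_uN_u^2)^{1/2}$ with probability at least $3/16$. Also, $\mathbb E\#\{i\le n:|Z_i|\le x\}\le nx$. By Markov's inequality, for any $a_n,\kappa>0$,

$$\mathbb P\Big(\sum_uN_u^2\ge a_n^2\Big)\ge\kappa\quad\Longrightarrow\quad\mathbb P\Big(|M_n|>\frac{\kappa a_n}{32n}\Big)\ge\frac\kappa{16}.\tag{B.2}$$

**The case $\beta<5/4$.** With probability at least $1/8$, all of $U_1,\dots,U_n$ exceed $1/n$, and the last $u\le0$ with $U_u\le1/n$ has $U_u\le1/(2n)$. On this event, every $i\in[n]$ with $p_i\in[1/(2n),1/n]$ has $u(i)=u$.

The number of such $i$ is binomial and independent of $U$, with mean of order $n^{1-1/\gamma}\to\infty$. Thus (B.2) applies for large $n$ with $a_n=cn^{1-1/\gamma}$ and $\kappa=1/16$. Since $1/\gamma=(2\beta-1)/3<1/2$, this proves the lower bound and the failure of tightness.

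**The case $\beta=5/4$.** Now $\gamma=2$. Let $N_u^{(h)}=\#\{i\in(u,u+h]:u(i)=u\}$, which is a stationary function of $\epsilon_u,\dots,\epsilon_{u+h}$. For each $h$, the ergodic theorem gives

$$\liminf_{n\to\infty}\frac1n\sum_uN_u^2\ge\mathbb E\big(N_0^{(h)}\big)^2\quad\text{almost surely}.$$

For $h=2,4,8,\dots$, the events

$$A_h=\Big\{\frac1{4h}<U_0\le\frac1{2h},\quad U_1,\dots,U_h>\frac1h\Big\}$$

are disjoint, and $\mathbb P(A_h)\ge1/(16h)$. On $A_h$, we have $N_0^{(h)}\ge\#\{i\in[h]:p_i\in[1/(2h),1/h]\}$. This count is independent of $U$ and has mean at least $c\sqrt h$. Hence $\mathbb E\{(N_0^{(h)})^2\mathbf 1_{A_h}\}\ge c'$ for each such $h$.

Since $N_0^{(h)}$ increases with $h$, we obtain $\mathbb E(N_0^{(2^j)})^2\ge c'j$. Therefore $n^{-1}\sum_uN_u^2\to\infty$ almost surely. For every fixed $A$, (B.2) then applies for large $n$ with $a_n=A\sqrt n$ and $\kappa=1/2$. So $\sqrt nM_n$ is not tight. $\square$
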